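\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DQ}{\mathbb{DQ}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The distance to consistency]{The distance to consistency of a system
of dual quaternion matrix equations: the optimal exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the system $(AX,XC)=(B,D)$ over $\HH[\eps]/(\eps^r)$, where $r=2$
gives the dual quaternions. Solvability requires $AD=BC$. We prove that bounded
data with $\|AD-BC\|=\delta$ lie within $O(\delta^{1/(r+1)})$ of data
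satisfying $AD=BC$. For fixed $r$, the constant is polynomial in the size of
$X$. If $A$ has no more rows than columns and $C$ has no more columns than
rows, the same bound holds for the distance to the solvable systems. An example
with invertible $A$ and $C$ shows that the exponent is optimal for every
$r\ge2$. It is therefore exactly $1/3$ for dual quaternions. For dual
quaternion systems of unrestricted shape, we also show that the constant must
grow with the size, and that no continuous correction of the data achieves an
exponent above $1/4$.
\end{abstract}

\maketitle

\section{Introduction}

Dual quaternions go back to Clifford \cite{Clifford}. They encode rigid
motions, and equations over them arise in problems such as hand-eye calibration
\cite{Dan}. The coefficients in these problems are measured, so a solvability
condition will usually hold only approximately. It is then natural to ask what
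such an approximate condition implies.

We consider this question for the system
\begin{equation}\label{sys}
\left\{\begin{array}{l} AX=B,\\ XC=D.\end{array}\right.
\end{equation}
A complex system \eqref{sys} is solvable exactly when each equation is solvable
and $AD=BC$ \cite{Penrose}. Xie and Wang \cite{XW} proved that a dual
quaternion system is solvable exactly when
\begin{equation}\label{compat}
A_0D_0=B_0C_0,\qquad A_0D_1+A_1D_0=B_0C_1+B_1C_0,
\end{equation}
and seven rank equalities hold. Here the subscripts $0$ and $1$ denote standard
and dual parts, so \eqref{compat} says that $AD=BC$. Exact criteria have since
been obtained for $AXB=C$ \cite{CWX}, for $AX-YB=C$ \cite{XWH}, and for larger
systems containing \eqref{sys} \cite{WZZL}. Least-squares problems over dual
quaternions are treated in \cite{LPQ}. We know of no earlier estimate for the
change in the data that is needed when \eqref{compat} fails by a small amount
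$\delta$.

For quaternion matrices, a change of order $\delta^{1/2}$ restores $AD=BC$. This
follows from a standard spectral cut, of the kind used for the relation $xy=0$
in operator algebras \cite{AP}. In general, the \L ojasiewicz inequality gives
some H\"older exponent for each matrix size. The general effective exponents,
however, are exponentially small in the number of matrix entries
\cite{KS,CSZ}. We determine the optimal exponent over $\HH[\eps]/(\eps^r)$ for
every order $r$: it is $1/(r+1)$. In particular, the criterion of \cite{XW} has
a stable form with exponent $1/3$ when $A$ and $C$ are square. It has none with
a larger exponent, even if all seven rank equalities hold exactly.

The paper is organized as follows. Section 2 contains the definitions and three
lemmas. In Section 3 we prove the upper bound, show that its exponent is
optimal, and establish two further limitations for dual quaternions. Section 4
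gives a numerical example, and Section 5 concludes.

We write $\HH$ for the quaternions. Vector spaces are finite-dimensional right
$\HH$-spaces with an inner product, unless stated otherwise. The symbol
$\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a
matrix, $^*$ is the conjugate transpose, and $e_1,e_2,\dots$ is the standard
basis. The constants $c_r,K_r>0$, and those implied by $O(\cdot)$, depend only
on $r$. They may differ between statements.

\section{Preliminary}

\subsection{Dual quaternion systems of order $r$}

For $r\ge1$ let $\DQ_r=\HH[\eps]/(\eps^r)$, where $\eps$ is central. A matrix
over $\DQ_r$ is written $P=\sum_{j<r}P_j\eps^j$ with quaternion matrices $P_j$,
and we put $\|P\|=\max_j\|P_j\|$. A square matrix $P$ is invertible exactly
when $P_0$ is.

The data of \eqref{sys} form a quadruple $\Sigma=(A,B,C,D)$ with
\[
A\in\DQ_r^{m\times n},\quad B\in\DQ_r^{m\times k},\quad
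C\in\DQ_r^{k\times l},\quad D\in\DQ_r^{n\times l}.
\]
Put $N=n+k$. We identify $\Sigma$ with the pair
\[
P=\begin{bmatrix}A&B\end{bmatrix}\in\DQ_r^{m\times N},\qquad
Q=\begin{bmatrix}D\\-C\end{bmatrix}\in\DQ_r^{N\times l},
\]
so that $PQ=AD-BC$.

\begin{definition}
The \emph{norm} of $\Sigma$ is $\|\Sigma\|=\max(\|P\|,\|Q\|)$, and its
\emph{residual} is $\delta(\Sigma)=\|AD-BC\|$. For fixed $m,n,k,l$, let $\cV$
be the set of data with $AD=BC$, and let $\cS$ be the set of data for which
\eqref{sys} is consistent. Distances are taken in the norm above.
\end{definition}

We have $\cS\subset\cV$, since a solution $X$ gives $AD=AXC=BC$.

\subsection{Three lemmas}

The first lemma extracts a well-conditioned direct sum from a well-conditioned
sum.

\begin{lemma}\label{select}
Let $V_1,\dots,V_s:Y\to Z$ be linear maps of norm at most $c$, where $c>0$.
Suppose that every $z\in Z$ can be written as $\sum_iV_ix_i$ with
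$\sum_i\|x_i\|\le c\|z\|$. Then there are subspaces $U_i\subset Y$ such that
every $z\in Z$ has a unique expression $\sum_iV_ix_i$ with $x_i\in U_i$. This
expression satisfies $\sum_i\|x_i\|\le c'\|z\|$, where $c'$ depends only on $c$
and $s$.
\end{lemma}

\begin{proof}
We use induction on $s$. For $s=0$ we have $Z=0$. For $s\ge1$, let $U_1$ be
spanned by the right singular vectors of $V_1$ with singular value at least
$1/(2c)$. Let $\Pi$ be the orthogonal projection onto $Z'=(V_1U_1)^\perp$. Then
$\|\Pi V_1\|\le1/(2c)$.

For $z\in Z'$, the hypothesis gives $z=\sum_i\Pi V_ix_i$. The first term lies
in $Z'$ and has norm at most $\|z\|/2$. Expanding that term in the same way and
repeating, we obtain $z=\sum_{i\ge2}\Pi V_ix_i'$ with
$\sum_i\|x_i'\|\le2c\|z\|$. The induction hypothesis, applied to the maps
$\Pi V_i:Y\to Z'$, now gives $U_2,\dots,U_s$.

For arbitrary $z\in Z$, the vectors $x_i\in U_i$ with $i\ge2$ are determined by
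$\Pi z$ and are bounded as required. Then $x_1\in U_1$ is determined by
$V_1x_1=z-\sum_{i\ge2}V_ix_i$, and $\|x_1\|\le2c\|V_1x_1\|$.
\end{proof}

For a space $Y$, define $J:Y^r\to Y^r$ and $\iota_0:Y\to Y^r$ by
\[
J(y_0,\dots,y_{r-1})=(0,y_0,\dots,y_{r-2}),\qquad \iota_0y=(y,0,\dots,0).
\]
The next lemma belongs to the subject of nilpotent approximation (see
\cite{AS}). Its proof borrows from control theory the idea of placing poles by
selecting eigenvectors \cite{KNV}.

\begin{lemma}\label{pole}
There are $c_r,K_r>0$ with the following property. Suppose that $W:Y\to Y$,
$G:Y^r\to Y^r$ and $M:Y^r\to Y$ satisfy
\[
M\iota_0=I,\qquad WM=MG,\qquad \|G-J\|\le c_r .
\]
Then there is $\widetilde W$ with $\widetilde W^r=0$ and
$\|W-\widetilde W\|\le K_r$.
\end{lemma}

\begin{proof}
Let $Z$ be the space $Y$ with the quotient norm $|v|=\min\{\|x\|:Mx=v\}$. This
norm comes from an inner product, and $|v|\le\|v\|$ because $M\iota_0=I$. Take
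$c_r\le1$, and put $\mu_i=i+2$ for $1\le i\le r$. Then
$\|(G-\mu_i)^{-1}\|\le1$. The maps
\[
V_i=M(G-\mu_i)^{-1}\iota_0:Y\to Z
\]
have norm at most $1$ and satisfy $(W-\mu_i)V_i=I$.

Consider the map $(x_1,\dots,x_r)\mapsto\sum_i(G-\mu_i)^{-1}\iota_0x_i$ on
$Y^r$. For $G=J$, its blocks are the scalars $-\mu_i^{-j}$ with
$1\le i,j\le r$, and these form an invertible Vandermonde matrix. So, if $c_r$
is small enough, the map has an inverse of norm $O(1)$. Thus Lemma \ref{select}
applies with $c=O(1)$ and gives subspaces $U_i$.

For $v=\sum_iV_ix_i$ with $x_i\in U_i$, define $W_1v=\sum_i\mu_iV_ix_i$. Then
\[
\|(W-W_1)v\|=\Big\|\sum_ix_i\Big\|=O(|v|)=O(\|v\|).
\]
Put $Y_i=V_1U_1+\dots+V_iU_i$ and $Y_0=0$. In the orthogonal decomposition
$Y=\bigoplus_i(Y_i\ominus Y_{i-1})$, the operator $W_1$ is block upper
triangular with $r$ diagonal blocks $\mu_iI$. Deleting these blocks changes
$W_1$ by at most $r+2$ and gives $\widetilde W$.
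\end{proof}

The third lemma says that, at some point, a rational matrix function moves to
first order by bounded row and column operations. The bound does not depend on
the size of its coefficients.

\begin{lemma}\label{generic}
Let $\Gamma(\lambda)$ be a polynomial of degree less than $r$ in a real
variable, with coefficients in $\HH^{d\times rd}$. Suppose that its first $d$
columns form an invertible matrix $\Gamma_0(\lambda)$ for all
$\lambda\in[0,\ell]$, where $\ell>0$. Put $M=\Gamma_0^{-1}\Gamma$. Then there
are $\lambda\in[0,\ell]$ and quaternion matrices $\Delta_1,\Delta_2$ with
\begin{equation}\label{tangent}
M'(\lambda)=\Delta_1M(\lambda)+M(\lambda)\Delta_2,\qquad
\|\Delta_1\|,\|\Delta_2\|=O(d^6/\ell).
\end{equation}
\end{lemma}

\begin{proof}
We first regard all maps as real linear. Then $M$ has size $4d\times\nu$ with
$\nu=4rd$. Every minor of $M$ is, up to sign, a maximal minor of
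$[I\ \ M]=\Gamma_0^{-1}[\Gamma_0\ \ \Gamma]$. It is therefore a polynomial of
degree at most $\nu$, divided by $g=\det\Gamma_0$.

For $1\le s\le4d$, let $\omega_s=\bigwedge^sM$ be the matrix of $s\times s$
minors. Its values span a real space of dimension at most $\nu+1$, which we
equip with the spectral norm. By Auerbach's lemma, this space has a basis of
unit vectors $b_{si}$ whose coordinate functionals have norm one. Hence
\[
\omega_s=\sum_i\frac{g_{si}}{g}\,b_{si},\qquad
\Big|\frac{g_{si}}g\Big|\le\|\omega_s\|,
\]
with polynomials $g_{si}$ of degree at most $\nu$.

The polynomial $g$ and the nonzero $g_{si}$ have $O(d^3)$ complex zeros in
total. So some $\lambda\in[0,\ell]$ has distance at least $c_r\ell/d^3$ from
all of them. At this point, each nonzero $g_{si}/g$ has logarithmic derivative
$O(d^4/\ell)$. Consequently
\begin{equation}\label{wedge}
\|\omega_s'(\lambda)\|\le\beta\|\omega_s(\lambda)\|\quad(1\le s\le4d),
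\qquad \beta=O(d^5/\ell).
\end{equation}

After constant orthogonal changes of bases, which preserve \eqref{wedge}, we
have
\[
M(\lambda)=[\operatorname{diag}(\sigma_1,\dots,\sigma_{4d})\ \ 0],\qquad
\sigma_1\ge\dots\ge\sigma_{4d}>0 .
\]
Thus $\|\omega_s(\lambda)\|=\sigma_1\cdots\sigma_s$. Write
$M'(\lambda)=(h_{ij})$.

Let $i\ne j$ and $s=\min(i,j)$. The minor with rows $1,\dots,s-1,i$ and columns
$1,\dots,s-1,j$ has derivative $\sigma_1\cdots\sigma_{s-1}h_{ij}$. So
$|h_{ij}|\le\beta\sigma_s$. The leading principal minor of order $s$ has
derivative $\sigma_1\cdots\sigma_s\sum_{i\le s}h_{ii}/\sigma_i$. Comparing the
orders $s$ and $s-1$ gives $|h_{ss}|\le2\beta\sigma_s$.

For $i\le 4d$, put $(\Delta_1)_{ij}=h_{ij}/\sigma_j$ if $j<i$, and
$(\Delta_2)_{ij}=h_{ij}/\sigma_i$ if $j\ge i$. Let all other entries be zero.
The identity in \eqref{tangent} then holds. All entries of $\Delta_1$ and
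$\Delta_2$ are at most $2\beta$ in modulus, so both norms are $O(d\beta)$.

Finally, the right multiplications by
$\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k$ are orthogonal maps that commute
with $M$ and $M'$. Average $\Delta_1$ and $\Delta_2$ under conjugation by these
eight maps. This makes them $\HH$-linear and preserves \eqref{tangent}.
\end{proof}

\section{The distance to consistency of \eqref{sys} and its sharpness}

We begin with the upper bound.

\begin{theorem}\label{upper}
Let $r\ge1$. All data $\Sigma$ over $\DQ_r$ satisfy
\begin{equation}\label{main}
\dist(\Sigma,\cV)^{r+1}\le K_r\,\big(N^6\|\Sigma\|\big)^{r-1}\,\delta(\Sigma).
\end{equation}
If $m\le n$ and $l\le k$, then $\cS$ is dense in $\cV$, and so the same bound
holds for $\dist(\Sigma,\cS)$.
\end{theorem}

\begin{proof}
Both sides of \eqref{main} are homogeneous of degree $r+1$. We may therefore
assume that $\|\Sigma\|=1$ and $\delta=\delta(\Sigma)>0$. Let $L=L_rN^6$, where
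the constant $L_r\ge1$ will be fixed in Part 2. Define $\theta$ and $\rho$ by
\[
\theta^{r+1}=L^{r-1}\delta,\qquad \rho=\theta/L,\qquad\text{so that}\quad
\delta=\theta^2\rho^{r-1}.
\]
We must show that $\dist(\Sigma,\cV)=O(\theta)$. Since $0\in\cV$, we may assume
that $\theta$ is below a small constant depending on $r$. In particular,
$\rho\le\theta\le1$. Parts 1--3 prove this bound, and Part 4 proves density.

\medskip
\textbf{Part 1. A family of approximate quotient maps.}
Let $F=(\HH^N)^r$. Let $E(v_0,\dots,v_{r-1})=(0,v_0,\dots,v_{r-2})$, which
represents multiplication by $\eps$. Put
\[
\psi=\begin{bmatrix}P_{r-1}&\cdots&P_0\end{bmatrix},\qquad
q=\begin{bmatrix}Q_0\\ \vdots\\ Q_{r-1}\end{bmatrix}.
\]
For $0\le j<r$, the matrix $\psi E^jq$ is the coefficient of $\eps^{r-1-j}$ in
$PQ$. Define a seminorm on $F$ by
\[
p(v)^2=\sum_{j<r}\rho^{-2j}\|\psi E^jv\|^2 .
\]
Since $E^r=0$ and $\delta\rho^{1-r}=\theta^2$, we have
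\begin{equation}\label{p1}
\|\psi v\|\le p(v),\qquad p(Ev)\le\rho\,p(v),\qquad
p(qu)\le\sqrt r\,\theta^2\|u\|.
\end{equation}

The Hermitian matrix of $p^2$ is an observability Gramian, and we truncate it
as in model reduction \cite{Moore}. Let $Y$ be the span of its eigenvectors
with eigenvalue greater than $\theta^2$. Let $\iota:Y\to F$ be the inclusion
and $\Pi:F\to Y$ the orthogonal projection. Then
\begin{equation}\label{p2}
p(\Pi v)\le p(v),\qquad \theta\|y\|\le p(y)\ \ (y\in Y),\qquad
p(v')\le\theta\|v'\|\ \ (v'\in Y^\perp).
\end{equation}
If $Y=0$, then $\|P\|\le\theta$, and we simply replace $P$ by $0$. So assume
that $Y\ne0$.

Let $\ell=1/(4\rho)$ and $\lambda\in[0,\ell]$. By \eqref{p1},
\[
p(e^{\lambda E}v-v)\le(e^{1/4}-1)\,p(v)\le p(v)/3 .
\]
Hence $\Gamma_0=\Pi e^{\lambda E}\iota$ satisfies
$p(\Gamma_0y)\ge\frac23p(y)$, and it is invertible. Define
\[
\kappa=\Gamma_0^{-1}\Pi e^{\lambda E}:F\to Y,\qquad T=\kappa E\iota:Y\to Y.
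\]
Then $\kappa\iota=I$ and
\[
\theta\|\kappa v\|\le p(\kappa v)\le2p(v).
\]
Splitting $v$ along $Y\oplus Y^\perp$ gives $\|\kappa\|\le3$, and so
$\|T\|\le3$.

The map $R=I-\iota\kappa$ vanishes on $Y$. By \eqref{p2}, it therefore
satisfies $p(Rv)\le3\theta\|v\|$. Since $\psi-\psi\iota\kappa=\psi R$ and
$\kappa E-T\kappa=\kappa ER$, we obtain from \eqref{p1}
\begin{equation}\label{approx}
\|\psi-\psi\iota\kappa\|\le3\theta,\qquad
\|\kappa E-T\kappa\|\le6\rho,\qquad
\|\kappa q\|\le2\sqrt r\,\theta .
\end{equation}
These estimates hold for every $\lambda\in[0,\ell]$.

\medskip
\textbf{Part 2. For some $\lambda$, the operator $T$ is nearly nilpotent.}
Put
\[
\Gamma(\lambda)=\Pi e^{\lambda E}
\begin{bmatrix}\iota&\theta^{-1}E\iota&\cdots&\theta^{1-r}E^{r-1}\iota
\end{bmatrix}:Y^r\to Y,\qquad M=\Gamma_0^{-1}\Gamma .
\]
Here $\Gamma$ is a polynomial of degree less than $r$, and $M\iota_0=I$.
Differentiation gives $\Gamma'=\theta\Gamma J$ and
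$\Gamma_0^{-1}\Gamma_0'=T$. Hence
\[
M'=\theta MJ-TM .
\]
Apply Lemma \ref{generic} with $d=\dim Y\le rN$, and fix the value of $\lambda$
that it provides. Comparing the two expressions for $M'$, we find
\[
(T+\Delta_1)M=M(\theta J-\Delta_2),\qquad
\|\Delta_1\|,\|\Delta_2\|=O(N^6\rho)=O(\theta/L_r).
\]
The implied constant does not involve $L_r$. Choose $L_r$ so large that both
norms are at most $c_r\theta$, with $c_r$ from Lemma \ref{pole}. That lemma
applies to $W=(T+\Delta_1)/\theta$ and $G=J-\Delta_2/\theta$. It yields an
operator $\widetilde T$ with
\[
\widetilde T^r=0,\qquad \|\widetilde T-T\|=O(\theta).
\]

\medskip
\textbf{Part 3. Correction of the data.}
Write $\kappa=[\kappa_0\ \cdots\ \kappa_{r-1}]$, so that
$\kappa E=[\kappa_1\ \cdots\ \kappa_{r-1}\ \ 0]$. By \eqref{approx} and Part 2,
$\kappa_{j+1}=\widetilde T\kappa_j+O(\theta)$ for $0\le j<r-1$. Since
$\|\widetilde T\|=O(1)$, the map
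\[
\tilde\kappa=\begin{bmatrix}\kappa_0&\widetilde T\kappa_0&\cdots&
\widetilde T^{r-1}\kappa_0\end{bmatrix}
\]
is within $O(\theta)$ of $\kappa$. It satisfies
$\tilde\kappa E=\widetilde T\tilde\kappa$ exactly. Also
$\tilde\kappa\iota=I+O(\theta)$ has an inverse of norm at most $2$, because
$\theta$ is small. Set
\[
\tilde\psi=\psi\iota\tilde\kappa,\qquad
\tilde q=q-\iota(\tilde\kappa\iota)^{-1}\tilde\kappa q .
\]
By \eqref{approx} and the bounds $\|\psi\|,\|q\|\le\sqrt r$, these are within
$O(\theta)$ of $\psi$ and $q$. Moreover $\tilde\kappa\tilde q=0$, and so
\[
\tilde\psi E^j\tilde q=\psi\iota\widetilde T^j\tilde\kappa\tilde q=0
\qquad(0\le j<r).
\]
The blocks of $\tilde\psi$ and $\tilde q$ thus define a point of $\cV$ within
$O(\theta)$ of $\Sigma$. This proves \eqref{main}.

\medskip
\textbf{Part 4. Density.}
Let $m\le n$, $l\le k$ and $PQ=0$. We may append zero rows to $P$ and assume
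that $m=n$, since deleting rows of $[A\ \ B]$ afterwards preserves consistency.

Every nonzero element of $\DQ_r$ is a power of $\eps$ times a unit. Gaussian
elimination, with pivots of least order in $\eps$, therefore gives an
invertible $U$ such that the last $N-l$ rows of $UQ$ vanish. Note that
$N-l\ge n$. Let $\Xi$ consist of the last $n$ rows of $U$. Then $\Xi Q=0$, and
$\Xi_0$ has rank $n$. So $P_0+\tau\Xi_0$ has rank $n$ for all but finitely many
real $\tau$. Replacing $P$ by $P+\tau\Xi$ with $\tau$ small, we may assume that
$P_0$ has rank $n$.

Choose $H\in\HH^{N\times N}$ with $P_0H=[I_n\ \ 0]$. Replace $(P,Q)$ by
\[
\big(P(I+\tau H),\ (I+\tau H)^{-1}Q\big).
\]
The product is still zero, and $A_0$ becomes $A_0+\tau I$. This is invertible
for all sufficiently small real $\tau\ne0$. For the new data, $X=A^{-1}B$
satisfies $AX=B$ and $XC=A^{-1}BC=D$.
\end{proof}

The exponent $1/(r+1)$ cannot be improved, even for invertible $A$ and $C$ of
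fixed size.

\begin{theorem}\label{lower}
Let $r\ge2$, $m=n=r$ and $k=l=1$. Let $S$ be the $r\times r$ matrix with ones
on the superdiagonal and zeros elsewhere. For $0<t\le1$, define $\Sigma_t$ by
\[
A=tI+\eps S,\qquad B=\eps e_r,\qquad C=t^{r+1},\qquad
D=\sum_{j=0}^{r-1}(-\eps)^jt^{r-j}e_{r-j}.
\]
Then $A$ and $C$ are invertible, $\|\Sigma_t\|\le2$, and
\[
\delta(\Sigma_t)=t^{r+1},\qquad
c_rt\le\dist(\Sigma_t,\cV)=\dist(\Sigma_t,\cS)\le2t .
\]
\end{theorem}

\begin{proof}
The product $AD$ telescopes to $t^{r+1}e_r$. Hence
$AD-BC=t^{r+1}(1-\eps)e_r$. The two distances are equal by Theorem \ref{upper}.
Replacing $C$ and $D$ by zero gives the upper bound.

For the lower bound, suppose that $(\widetilde P,\widetilde Q)\in\cV$ is within
$ct$ of $\Sigma_t$. The substitution $\eps\mapsto t\eps$ is an automorphism of
$\DQ_r$. Write $t^{-1}\widetilde P(t\eps)=[\widehat A\ \ \widehat B]$. Since
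$t\le1$, this matrix is within $c$ of $[I+\eps S\ \ \ \eps e_r]$. For small
$c$, the matrix $\widehat A$ is therefore invertible, and the column
\[
x=\begin{bmatrix}-\widehat A^{-1}\widehat B\\1\end{bmatrix}
=\sum_{j<r}x_j\eps^j
\quad\text{has coefficients}\quad x_j=(-1)^je_{r+1-j}+O(c).
\]
The equation $[\widehat A\ \ \widehat B]\,\widetilde Q(t\eps)=0$ gives
$\widetilde Q(t\eps)=x\gamma$ for some $\gamma\in\DQ_r$. Comparing coefficients
of $\eps^{r-1}$, we see that $\widetilde Q_{r-1}$ lies in the span of
$x_0,\dots,x_{r-1}$.

On the other hand, $t^{-1}\widetilde Q_{r-1}$ is within $c$ of $(-1)^{r-1}e_1$.
So the vectors $t^{-1}\widetilde Q_{r-1},x_{r-1},\dots,x_0$ are within $O(c)$
of $\pm e_1,\pm e_2,\dots,\pm e_{r+1}$. They are linearly independent once $c$
is small in terms of $r$, which is a contradiction.
\end{proof}

\begin{remark}
For $r=2$, the seven rank equalities of \cite{XW} hold automatically when $A_0$
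and $C_0$ are invertible. The systems $\Sigma_t$ therefore satisfy all of them
exactly, and they satisfy \eqref{compat} up to $t^3$. Their distance to
consistency is nevertheless of order $t$.
\end{remark}

For quaternion matrices ($r=1$), the bound \eqref{main} does not involve $N$.
For dual quaternion data with $\|\Sigma\|\le2$, it reads
\[
\dist(\Sigma,\cV)=O\big(N^2\delta(\Sigma)^{1/3}\big).
\]
We now show that some power of $N$ is necessary, and that the correction cannot
be chosen continuously. Both examples use the following construction.

\begin{lemma}\label{corner}
Let $r=2$ and $m=l=N$. Let $f,g\in\HH^N$ be unit vectors. Let
$T\in\HH^{N\times N}$ satisfy $\|T\|\le2$ and $T^2=\gamma fg^*$ with
$\gamma>0$. For $0<t\le1$, define $\Sigma=(P,Q)$ by
\[
P=\big(I-(1-t)ff^*\big)(\eps I-T),\qquad
Q=(\eps I+T)\big(I-(1-t)gg^*\big).
\]
Then $\|\Sigma\|\le2$ and $\delta(\Sigma)=t^2\gamma$. Suppose that
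$(\widetilde P,\widetilde Q)\in\cV$ is within $\theta\le t/2$ of $\Sigma$. Then
$\widetilde T=-\widetilde P_1^{-1}\widetilde P_0$ and
$\sigma=f^*(\widetilde T-T)g$ are defined and satisfy
\[
\widetilde T^2=0,\qquad |\sigma|\le6\theta/t,\qquad
\|T+f\sigma g^*-\widetilde T\|\le12\theta .
\]
\end{lemma}

\begin{proof}
The norm bound is clear, and $PQ=-P_1T^2Q_1=-t^2\gamma fg^*$. The least
singular value of $P_1$ and of $Q_1$ is $t$. So $\widetilde P_1$ and
$\widetilde Q_1$ have inverses of norm at most $2/t$. Put
$\widehat T=\widetilde Q_0\widetilde Q_1^{-1}$. The equation
$\widetilde P\widetilde Q=0$ becomes
$(\eps I-\widetilde T)(\eps I+\widehat T)=0$. Thus $\widehat T=\widetilde T$
and $\widetilde T^2=0$.

Let $Z=\widetilde T-T$. The matrix
\[
\widetilde P_1Z=-(\widetilde P_0-P_0)-(\widetilde P_1-P_1)T
\]
has norm at most $3\theta$. Hence $|\sigma|\le\|Z\|\le6\theta/t\le3$, and then
$\|P_1Z\|\le6\theta$. In the same way, $\|ZQ_1\|\le6\theta$. The last assertion
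now follows from
\[
Z-f\sigma g^*=(I-ff^*)P_1Z+ff^*ZQ_1(I-gg^*).\qedhere
\]
\end{proof}

\begin{theorem}\label{limits}
Let $r=2$, and consider data with $m=l=N$, $n=N-1$ and $k=1$.
\begin{enumerate}
\item There is an absolute constant $c>0$ such that, for infinitely many $N$,
some $\Sigma$ with $\|\Sigma\|\le2$ and $\delta(\Sigma)>0$ satisfies
\[
\dist(\Sigma,\cV)\ge c\,N^{1/12}\delta(\Sigma)^{1/3}.
\]
\item Let $N=3$, and let $\Phi$ be any continuous map from
$\{\Sigma:\|\Sigma\|\le2\}$ to $\cV$. For every $0<\delta\le1$, there is
$\Sigma$ in this set with $\delta(\Sigma)=\delta$ and
\[
\|\Phi(\Sigma)-\Sigma\|\ge\delta^{1/4}/100 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} Let $0<h\le1/2$. Choose a maximal set
$\sigma_1,\dots,\sigma_\nu$ in the closed unit ball of $\HH$ with pairwise
distances at least $h$. Every point of the ball is within $h$ of this set.
Comparing volumes gives $h^{-4}\le\nu\le(3/h)^4$.

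Let $N=2\nu+1$, and denote the standard basis of $\HH^N$ by
$g_1,\dots,g_\nu,e,f_1,\dots,f_\nu$. Choose real numbers $v_i>0$ with
$v_{i+1}=hv_i$ and $\sum_iv_i^2=1$. Put
\[
f=\sum_iv_if_i,\qquad g=\sum_iv_ig_i,\qquad t=hv_\nu^2,
\]
\[
T=hv_\nu(eg^*+fe^*)-\sum_{i,j}v_iv_j\,f_i\,\sigma_{\max(i,j)}\,g_j^* .
\]
The double sum has Frobenius norm at most $1$, so $\|T\|\le2$. For every
$\sigma\in\HH$, the matrix $T_\sigma=T+f\sigma g^*$ satisfies
$T_\sigma^2=ht\,fg^*$. We claim that
\begin{equation}\label{far}
\|T_\sigma-\widetilde T\|>t/37\qquad
\text{whenever } |\sigma|\le1\text{ and }\widetilde T^2=0 .
\end{equation}

Choose $s$ with $|\sigma-\sigma_s|\le h$. If $s=1$, put $u=g_1/v_1$ and
$\varphi=f_1^*/v_1$. If $s>1$, put
\[
a=(\sigma_s-\sigma_{s-1})^{-1}(\sigma_s-\sigma),\qquad
b=(\sigma_s-\sigma)(\sigma_s-\sigma_{s-1})^{-1},
\]
\[
u=\frac{g_s(1-a)}{v_s}+\frac{g_{s-1}a}{v_{s-1}},\qquad
\varphi=\frac{(1-b)f_s^*}{v_s}+\frac{bf_{s-1}^*}{v_{s-1}} .
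\]
Here $|a|,|b|\le1$. In both cases, $g^*u=\varphi f=1$ and
$\|u\|,\|\varphi\|\le3/v_s$. For $s>1$, the choice of $a$ gives
\[
(\sigma-\sigma_s)(1-a)+(\sigma-\sigma_{s-1})a=0,
\]
so the coordinates of $T_\sigma u$ along $f_i$ vanish for $i<s$. Thus, in both
cases,
\[
T_\sigma u=hv_\nu e+\sum_{i\ge s}v_if_i(\sigma-\sigma_i),\qquad
\|T_\sigma u\|\le hv_\nu+hv_s+2\sum_{i>s}v_i\le6hv_s .
\]
The same computation with $b$ gives $\|\varphi T_\sigma\|\le6hv_s$.

Let $Z=T_\sigma-\widetilde T$ and $z=\|Z\|$. Since $\widetilde T^2=0$, we have
\begin{equation}\label{square}
T_\sigma^2=T_\sigma Z+ZT_\sigma-Z^2 .
\end{equation}
Multiplying by $\varphi$ on the left and by $u$ on the right gives
\[
ht\le36hz+9z^2/v_\nu^2=36hz+9hz^2/t .
\]
This forces $z>t/37$, which proves \eqref{far}.

Now form $\Sigma$ as in Lemma \ref{corner}, with $\gamma=ht$. Then
$\delta(\Sigma)=ht^3$. A point of $\cV$ within $t/500$ of $\Sigma$ would
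contradict \eqref{far}, because $12/500<1/37$. Therefore
\[
\dist(\Sigma,\cV)\ge t/500=h^{-1/3}\delta(\Sigma)^{1/3}/500 .
\]
Finally, $N\le3(3/h)^4$, and $N\to\infty$ as $h\to0$. This proves (1).

\medskip
\textbf{Part 2.} Let $g,e,f$ be the standard basis of $\HH^3$, and let
$t=\delta^{1/4}$. For $w$ in the closed unit ball of $\HH$, put
\[
T(w)=t(eg^*+fe^*)+fwg^* .
\]
Then $T(w)^2=t^2fg^*$. Lemma \ref{corner} gives data $\Sigma(w)$ with residual
$t^4=\delta$, depending continuously on $w$.

Suppose that $\|\Phi(\Sigma(w))-\Sigma(w)\|\le t/100$ for all $w$. Applying the
lemma to $\Phi(\Sigma(w))$ defines a continuous function $\sigma(w)$ with
$|\sigma(w)|\le1$. By Brouwer's fixed point theorem, $w=-\sigma(w)$ for some
$w$. For this $w$ we have $T(w)+f\sigma(w)g^*=T(0)$. So $T(0)$ is at distance
$z\le0.12\,t$ from a matrix with square zero. Expanding as in \eqref{square}
gives $t^2\le2tz+z^2$, which is false. This proves (2).
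\end{proof}

\section{Numerical example}

\begin{example}
For dual quaternions and $0<t\le1$, the data of Theorem \ref{lower} are
\[
A=\begin{bmatrix}t&\eps\\0&t\end{bmatrix},\qquad
B=\begin{bmatrix}0\\ \eps\end{bmatrix},\qquad C=t^3,\qquad
D=\begin{bmatrix}-t\eps\\ t^2\end{bmatrix},
\]
with $AD-BC=t^3(1-\eps)e_2$. We check the lower bound directly, with an
explicit constant.

Suppose that data within $t/4$ of these, marked by tildes, satisfy
\eqref{compat}. Then $\|\widetilde A_0^{-1}\|\le4/(3t)$. Eliminating
$\widetilde D_0$ gives
\[
\widetilde A_0\widetilde D_1-\widetilde B_0\widetilde C_1
=\big(\widetilde B_1-\widetilde A_1\widetilde A_0^{-1}\widetilde B_0\big)
\widetilde C_0 .
\]
The left side is $-t^2(e_1+a)$, and the bracket on the right is $e_2+b$, where
\[
\|a\|\le\frac14+\frac14+\frac1{16}+\frac1{16}=\frac58,\qquad
\|b\|\le\frac t4+\frac13\Big(1+\frac t4\Big)\le\frac23 .
\]
Since $(5/8)^2+(2/3)^2<1$, the vectors $e_1+a$ and $e_2+b$ are linearly
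independent. This contradicts the displayed equation.

Take $t=10^{-4}$. All rank equalities of \cite{XW} hold, and \eqref{compat}
holds up to $10^{-12}$. Yet every consistent system is at distance at least
$2.5\times10^{-5}$. Setting $C=0$ and $D=0$ gives a consistent system at
distance $10^{-4}$.
\end{example}

\section{Conclusion}

Over $\HH[\eps]/(\eps^r)$, the residual $\|AD-BC\|$ of bounded data controls
the distance to $\{AD=BC\}$ with H\"older exponent $1/(r+1)$. When $m\le n$ and
$l\le k$, it controls the distance to the consistent systems in the same way.
The exponent is optimal for every $r\ge2$. In particular, $1/3$ is the limit
for a stable version of the criterion of Xie and Wang.

For dual quaternion data of norm at most $2$ and unrestricted shape, the best
constant is $O(N^2)$, and it is at least a multiple of $N^{1/12}$ for
infinitely many $N$. We have not determined its exact growth. The examples in
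Theorem \ref{limits} have $m>n$ and $l>k$. We do not know whether those two
limitations persist for square $A$ and $C$.

\begin{thebibliography}{99}

\bibitem{AP} C.~A. Akemann, G.~K. Pedersen, Ideal perturbations of elements in
$C^*$-algebras, Math. Scand. 41 (1977), 117--139.

\bibitem{AS} C.~Apostol, N.~Salinas, Nilpotent approximations and
quasinilpotent operators, Pacific J. Math. 61 (1975), 327--337.

\bibitem{CSZ} R.~Chen, D.~Sun, L.~Zhang, On error bounds for rank-constrained
affine matrix sets, arXiv:2510.01709.

\bibitem{CWX} Y.~Chen, Q.-W. Wang, L.-M. Xie, Dual quaternion matrix equation
$AXB=C$ with applications, Symmetry 16 (2024), 287.

\bibitem{Clifford} W.~K. Clifford, Preliminary sketch of biquaternions, Proc.
London Math. Soc. 4 (1873), 381--395.

\bibitem{Dan} K.~Daniilidis, Hand-eye calibration using dual quaternions, Int.
J. Robot. Res. 18 (1999), 286--298.

\bibitem{KNV} J.~Kautsky, N.~K. Nichols, P.~Van Dooren, Robust pole assignment
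in linear state feedback, Internat. J. Control 41 (1985), 1129--1155.

\bibitem{KS} K.~Kurdyka, S.~Spodzieja, Separation of real algebraic sets and
the \L ojasiewicz exponent, Proc. Amer. Math. Soc. 142 (2014), 3089--3102.

\bibitem{LPQ} C.~Ling, C.~Pan, L.~Qi, A metric function for dual quaternion
matrices and related least-squares problems, arXiv:2411.05306.

\bibitem{Moore} B.~C. Moore, Principal component analysis in linear systems:
controllability, observability, and model reduction, IEEE Trans. Automat.
Control 26 (1981), 17--32.

\bibitem{Penrose} R.~Penrose, A generalized inverse for matrices, Proc.
Cambridge Philos. Soc. 51 (1955), 406--413.

\bibitem{WZZL} Y.~Wu, J.~Zhao, Z.~Zhu, Y.~Lei, Solvability of two systems of
dual quaternion matrix equations with applications, arXiv:2612.39116.

\bibitem{XW} L.-M. Xie, Q.-W. Wang, A system of dual quaternion matrix
equations with its applications, arXiv:2312.10037.

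\bibitem{XWH} L.-M. Xie, Q.-W. Wang, Z.-H. He, The generalized hand-eye
calibration matrix equation $AX-YB=C$ over dual quaternions, arXiv:2404.04553.

\end{thebibliography}

\end{document}
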